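# The Dyadic-Phase Variance of Compactly Supported Wavelet Estimators and a Conjecture of Bull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of a linear wavelet estimator contains a periodic factor, evaluated at the dyadic phase of the estimation point. Bull's Smirnov–Bickel–Rosenblatt theorem requires this factor to have a unique, nondegenerate maximum. He verified the condition by computer for Daubechies wavelets and symlets of orders 6 to 20, and conjectured it for higher orders and for other bases. We prove it for every order $N\ge 21$ and every real spectral factorization of the Daubechies filter. With Bull's computations, this covers Daubechies wavelets and symlets of all orders $N\ge6$. We also show that the conjecture fails for some twice continuously differentiable, compactly supported orthonormal scaling function. For derivative estimators of a fixed order $\beta$, we establish the condition for all sufficiently large $N$. For extremal-phase wavelets, the relative amplitude of the oscillation is asymptotic to $(2\beta+1)\sqrt{2/(N\log N)}$. Finally, in any dimension, the factor is never constant for a compactly supported orthonormal scaling function of class $C^{\max(1,|\beta|)}$. The results give explicit Gumbel limits in the Gaussian white noise model and rule out the phase-invariant case of a recent central limit theorem for regression derivatives with missing responses.

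**Keywords:** wavelet-based estimators; dyadic phase; Daubechies wavelets; regression derivatives; confidence bands; cyclostationary Gaussian processes

**MSC:** 42C40; 62G08; 62G15; 62G20; 60G70

## 1. Introduction

Linear wavelet estimators are a standard tool for recovering densities, regression functions and their derivatives [1]. They differ from convolution smoothers in one respect that matters for inference. A wavelet projection commutes only with the translations of its own grid, so the variance at $x$ depends on the position of $x$ within a dyadic cell. This oscillation was noticed early [2,3]. It affects the leading term and does not fade as the sample grows.

The phenomenon appears in the recent work of Bouzebda and Didi [4] on regression derivatives for ergodic data with responses missing at random. Their limiting variance is proportional to a kernel energy evaluated at the fractional part of $2^m x$, where $m$ is the resolution level. They obtain a central limit theorem along subsequences, and along the full sequence if this energy is phase invariant. Whether invariance can occur, and how the energy varies when it does not, are left undecided. We call this energy the *phase profile*.

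The shape of the same profile governs simultaneous inference. Giné and Nickl [5] extended the Gumbel limit of Bickel and Rosenblatt [6] to Battle–Lemarié wavelets of low order, and left the Daubechies family open. Giné, Güntürk and Madych [7] treated splines of higher order. Bull [8] obtained the limit for smooth compactly supported wavelets whose profile has a unique, nondegenerate maximum. He checked this by interval arithmetic for Daubechies wavelets and symlets with $N=6,\dots,20$ vanishing moments. He conjectured that it also holds for larger $N$ and for other bases. Later work bypassed the limit law through the bootstrap [9] or studied other projection bases [10]. To our knowledge, the conjecture has remained open.

Our first result proves the conjecture for every Daubechies filter of order $N\ge21$, whichever real spectral factor is chosen. The difficulty is that the profile flattens as $N$ grows, while its shape depends on the phase of the filter. There are exponentially many admissible phases. We control them together through an exact cubic identity for the zeros of the filter.

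The second result determines the asymptotic shape for derivative estimators. The profile is close to a single cosine. Its relative amplitude is asymptotically smallest for the extremal-phase filter, where it is equivalent to $(2\beta+1)\sqrt{2/(N\log N)}$.

The third result shows, by a winding-number argument, that the conjecture is false for general smooth bases. The fourth shows that phase invariance never occurs for the compactly supported, continuously differentiable wavelets used in derivative estimation.

Several ingredients come from earlier work. The location of the filter zeros is due to Shen and Strang [11]; see also Kateb and Lemarié-Rieusset [12], who studied the asymptotic phase. The pairing of factors in Lemma 3 follows Cohen and Conze [13]. Lemma 1 is the classical coefficient test for convex univalent functions [14]. The proof of Theorem 4 is close in spirit to the result of Feng and Käenmäki [15] that compact algebraic surfaces contain no nontrivial self-affine sets.

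Section 2 defines the profile and the Daubechies family. Section 3 states the main results, and Section 4 gives their statistical consequences. Section 5 records the limitations. The proofs are in Section 6.

### Notation

We write $\widehat f(\xi)=\int f(x)e^{-ix\xi}dx$. The symbol $\mathcal N$ denotes a standard normal variable. Implied constants may depend on the derivative order, but not on $N$ or on the spectral factor, unless $N$ has been fixed.

## 2. Mathematical Background

### 2.1. The Phase Profile

Let $\phi$ be a real scaling function of an orthonormal dyadic multiresolution analysis of $L_2(\mathbb R^d)$, with $\int\phi=1$. For a multi-index $\beta$, put
$$
K^{(\beta)}(t,v)=\sum_{k\in\mathbb Z^d}\phi(t-k)\,(\partial^\beta\phi)(v-k),\qquad V_\beta(t)=\int_{\mathbb R^d}K^{(\beta)}(t,v)^2\,dv .
$$
The $\mathbb Z^d$-periodic function $V_\beta$ is the phase profile. It is the integral in Equation (43) of [4]. In particular, $V_0(t)=\sum_k\phi(t-k)^2$ is the function studied in [5,7,8].

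For $d=1$, Plancherel's identity and Poisson summation show that the $l$th Fourier coefficient of $V_\beta$ is
$$
c_l^{(\beta)}=\frac1{2\pi}\int_{\mathbb R}\widehat\phi(\xi)\,\widehat\phi(2\pi l-\xi)\,S_\beta(\xi)\,d\xi,\qquad S_\beta(\xi)=\sum_{j\in\mathbb Z}(\xi+2\pi j)^{2\beta}|\widehat\phi(\xi+2\pi j)|^2. \tag{1}
$$
Orthonormality gives $S_0=1$. We write $c_l=c_l^{(0)}$, so that
$$
c_1=\frac1{2\pi}\int_{\mathbb R}F(u)\,du,\qquad F(u)=\widehat\phi(\pi+u)\,\widehat\phi(\pi-u). \tag{2}
$$

### 2.2. Daubechies Scaling Functions

Let $P(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k$. A *Daubechies filter of order $N$* is
$$
H(\omega)=\Big(\frac{1+e^{-i\omega}}2\Big)^NQ(e^{-i\omega}),
$$
where $Q$ is any real polynomial of degree $N-1$ with $Q(1)=1$ and $|Q(e^{-i\omega})|^2=P(\sin^2(\omega/2))$. Its scaling function is defined by $\widehat\phi(\xi)=\prod_{j\ge1}H(2^{-j}\xi)$.

The usual Daubechies wavelets have *extremal phase*: all zeros of $Q$ lie on the same side of the unit circle. Symlets correspond to other choices of $Q$ [16].

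For every choice, $|H(\omega)|^2=M(\cos\omega)$, where [16,17]
$$
M(x)=\Big(\frac{1+x}2\Big)^NP\Big(\frac{1-x}2\Big)=\kappa\int_{-1}^x(1-t^2)^{N-1}dt,\qquad \kappa=\frac{\Gamma(N+\frac12)}{\sqrt\pi\,\Gamma(N)} .
$$
Thus $M(x)+M(-x)=1$. Log-convexity of the gamma function gives $\kappa^2\le N/\pi$.

## 3. Assumptions and Main Results

We use the following conditions.

**(W)** The function $\phi$ is compactly supported and belongs to $C^{\max(1,|\beta|)}(\mathbb R^d)$.

**(D)** We have $d=1$, and $\phi$ is generated by a Daubechies filter of order $N$, with an arbitrary real spectral factor $Q$.

**(B)** We have $d=1$. The profile $V_\beta$ is of class $C^2$, attains its maximum at a single point $t_0\in[0,1)$, and satisfies $V_\beta''(t_0)<0$.

For $\beta=0$, condition (B) is Assumption 2.2 of [8], the subject of Bull's conjecture.

**Theorem 1.** *Assume (D) with $N\ge21$. Then*
$$
\sum_{l\ge2}l^2|c_l|<|c_1| .
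$$
*Consequently, $V_0$ has exactly two critical points in $[0,1)$, both nondegenerate, and (B) holds for $\beta=0$.*

Define $A=2|c_1|$, and choose $t_1$ so that $c_1=|c_1|e^{-2\pi it_1}$.

**Theorem 2.** *Assume (D), and fix an integer $\beta\ge0$. The following statements hold as $N\to\infty$, uniformly over the spectral factors.*

*(i) We have $c_0^{(\beta)}\to\pi^{2\beta}/(2\beta+1)$ and, in the $C^2$ norm,*
$$
V_\beta(t)=c_0^{(\beta)}+\pi^{2\beta}A\cos2\pi(t-t_1)+O(1/N).
$$

*(ii) The amplitude satisfies*
$$
(1+o(1))\sqrt{\frac2{N\log N}}\le A\le(1+o(1))\sqrt{\frac2{\pi N}} .
$$
*For extremal-phase filters, $A\sim\sqrt{2/(N\log N)}$.*

*(iii) There is an integer $N_0(\beta)$ such that, for $N\ge N_0(\beta)$, the profile $V_\beta$ has exactly two critical points in $[0,1)$, both nondegenerate. In particular, (B) holds.*

**Theorem 3.** *There is a real, compactly supported, orthonormal scaling function $\phi\in C^2(\mathbb R)$ for which $V_0$ attains its maximum at two or more points of $[0,1)$.*

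**Theorem 4.** *Assume (W), with any $d\ge1$ and any multi-index $\beta$. Then $V_\beta$ is not constant on any nonempty open set.*

**Remark 1.** By Theorem 2, estimating the $\beta$th derivative multiplies the relative oscillation by $2\beta+1$, asymptotically in $N$. For tensor-product wavelets, the profile is a product of univariate profiles. Uniqueness and nondegeneracy of the maximum therefore carry over to every dimension.

## 4. Application to Inference for Regression Derivatives

### 4.1. Simultaneous Inference

Let $d=1$, let $W$ be a two-sided Brownian motion, and put $G(t)=\int K^{(\beta)}(t,v)\,dW(v)$. Consider the white noise model with noise level $n^{-1/2}$. At resolution $m$, the stochastic error of the projection estimator of the $\beta$th derivative is distributed as the process $n^{-1/2}2^{m(\beta+1/2)}G(2^mx)$.

**Corollary 1.** *Assume (D) and one of the following conditions:*

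*(a) $\beta=0$ and $N\ge21$;*

*(b) $\beta=0$, $N\ge6$, and the wavelet is an extremal-phase wavelet or a symlet;*

*(c) $\beta\ge1$ and $N\ge N_0(\beta)$.*

*Put $\upsilon=2\,\mathbb E[G'(t_0)^2]/|V_\beta''(t_0)|$ and*
$$
a_T=\sqrt{2\log T},\qquad b_T=a_T-\frac{\log(\pi\log T)-\log(1+\upsilon)}{2a_T}.
$$
*Then, for every $z\in\mathbb R$, as $T\to\infty$,*
$$
\mathbb P\Big(\sup_{0\le t\le T}|G(t)|\le\sqrt{V_\beta(t_0)}\,\big(b_T+z/a_T\big)\Big)\longrightarrow\exp(-e^{-z}).
$$

**Remark 2.** For $6\le N\le20$, case (b) relies on Bull's verification of (B). The passage from (B) to a Gumbel limit is due to [5,8] when $\beta=0$. We include a short derivation to cover derivatives and to identify the centering. The arXiv version of [8] prints $\frac12\log(1+\upsilon)$ where our calculation gives $\log(1+\upsilon)$.

### 4.2. Pointwise Inference Under Missing Responses

Let $Z_n(x)$ denote the normalized error of the inverse-probability-weighted estimator in Theorem 3 of [4]. We take the conclusion of that theorem as a hypothesis.

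**(A)** There is $\gamma(x)>0$ such that $Z_n(x)$ converges in law to $\{\gamma(x)V_\beta(\vartheta)\}^{1/2}\mathcal N$ along every subsequence on which $2^{m(n)}x\to\vartheta$ modulo $\mathbb Z^d$. Moreover, $m(n)\to\infty$ and takes every sufficiently large integer value.

**Corollary 2.** *Assume (W). There is a Lebesgue-null set outside which $Z_n(x)$ has no limit in law at any point $x$ satisfying (A). In the settings of Theorems 1 and 2(iii), this set may be taken to be $\{k/(3\cdot2^j):k\in\mathbb Z,\ j\ge0\}$.*

**Remark 3.** The confidence interval in Section 3.4 of [4] uses the phase-zero energy $V_\beta(0)$. Suppose that (W) and (A) hold and that $\gamma(x)$ is estimated consistently. The subsequential coverage limits are then
$$
\mathbb P\big(|\mathcal N|\le c_\alpha\{V_\beta(0)/V_\beta(\vartheta)\}^{1/2}\big),
$$
where $c_\alpha$ is the normal critical value. Outside the null set of Corollary 2, the coverage therefore does not converge. Replacing $V_\beta(0)$ by $V_\beta(2^{m(n)}x)$ restores nominal asymptotic coverage along the full sequence.

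## 5. Concluding Remarks

Bull's condition holds for Daubechies wavelets and symlets of every order $N\ge6$. For $N\ge21$, the reason is that the first harmonic of the profile dominates all the others. Smoothness and compact support alone do not imply the condition, although they do force the profile to oscillate.

Four limitations remain. We do not treat the other spectral factors of order $N\le20$. The threshold $N_0(\beta)$ is not explicit for $\beta\ge1$. The proof of Theorem 3 gives existence without an explicit filter. Finally, Corollary 1 concerns the Gaussian model; transferring it to ergodic data with missing responses would require a coupling that we do not prove.

## 6. Proofs

We first bound the higher harmonics, using only the modulus of the filter. We then study its phase to bound the first harmonic from below. Lemmas 2–5 assume (D) with $N\ge21$.

### 6.1. Auxiliary Lemmas

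**Lemma 1.** *Let $V(t)=v_0+2\operatorname{Re}\sum_{l\ge1}v_le^{2\pi ilt}$, where $v_0$ is real and $\sum_{l\ge2}l^2|v_l|<|v_1|$. Then $V'$ has exactly two zeros in $[0,1)$, both simple.*

**Proof.** Put $g(t)=\sum_{l\ge1}lv_le^{2\pi ilt}$, so that $V'=-4\pi\operatorname{Im}g$. The first term dominates, so $g$ does not vanish and winds once around the origin. Moreover,
$$
\Big|\frac{g'}{2\pi i}-g\Big|\le\sum_{l\ge2}(l^2-l)|v_l|<|v_1|-\sum_{l\ge2}l|v_l|\le|g| .
$$
Hence $(\arg g)'>0$, and $g$ crosses the real axis exactly twice, transversally. $\square$

**Lemma 2.** *(i) For $0\le x\le1$,*
$$
1-4Nx^2/\pi\le4M(x)M(-x)\le(1-x^2)^N,\qquad M(-x)\le\tfrac12(1-x^2)^N .
$$

*(ii) The function $|F|$ is nonincreasing on $[0,\pi)$. With $x=\sin(u/2)$,*
$$
|F(u)/F(0)|=\{4M(x)M(-x)\}^{1/2}E(u),\qquad E(u)\le1 .
$$
*Put $\varepsilon_N=0.6(3/4)^N<0.002$. Then $E(u)\ge1-\varepsilon_N$ for $0\le u\le\pi/3$, and $1-\varepsilon_N\le2|F(0)|\le1$. In particular, $|F(u)|\le\frac12\cos^N(u/2)$ for $|u|\le\pi$.*

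**Proof.** (i) Put $D=2M-1$, so that $4M(x)M(-x)=1-D(x)^2$. The lower bound follows from $D(x)\le2\kappa x$.

The function $f=D^2-1+(1-x^2)^N$ vanishes at $0$ and $1$, and $f'=(1-x^2)^{N-1}(4\kappa D-2Nx)$. Since $D(x)/x$ decreases, $f'$ changes sign only from positive to negative. Thus $f\ge0$. The last inequality follows from $M(x)\ge1/2$.

(ii) On $[0,\pi)$, the function $|H(\omega)|^2=\kappa\int_\omega^\pi\sin^{2N-1}t\,dt$ is the tail integral of a log-concave function, so it is log-concave. Each factor $|H(2^{-j}(\pi+u))H(2^{-j}(\pi-u))|$ of $|F|$ is therefore even and log-concave in $u$, hence nonincreasing in $|u|$. The factor $j=1$ equals $\{M(x)M(-x)\}^{1/2}$. The others have product $|\widehat\phi(\frac{\pi+u}2)\widehat\phi(\frac{\pi-u}2)|$. It remains to observe that, for $0\le\xi\le2\pi/3$, part (i) gives
$$
1\ge|\widehat\phi(\xi)|^2\ge1-\tfrac12\sum_{j\ge1}\sin^{2N}(2^{-j}\xi)\ge1-\varepsilon_N.\qquad\square
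$$

**Lemma 3.** *Put $\varrho=2^{-1/2}(3/4)^{N/2}\le0.0345$ and*
$$
b(\omega)=|\sin\omega|\max\{|\sin(\omega/2)|,2^{-1/2}\}\le0.77 .
$$
*Let $\lambda_1=1$, $\lambda_2=1/4$, $\lambda_3=2^{-11}$, and $\lambda_k=\varrho^{J-3}/4$ for $2^{J-2}\le k<2^{J-1}$, $J\ge4$. Then*
$$
|\widehat\phi(\xi)|\le\tfrac12\lambda_k\,b(\xi/2)^N\qquad\text{for }2\pi k\le|\xi|\le2\pi(k+1). \tag{3}
$$
*Moreover,*
$$
\mathcal T:=\frac1{2\pi}\int_{|u|\ge\pi}|F(u)|\,du+\sum_{l\ge2}\frac{l^2}{2\pi}\int_{\mathbb R}|\widehat\phi(\xi)\widehat\phi(2\pi l-\xi)|\,d\xi\le0.0064\cdot0.77^{N-21}. \tag{4}
$$

**Proof.** Write $|H(\omega)|=|2\cos(\omega/2)|^Nh(\omega)$, where $h(\omega)=2^{-N}P(\sin^2(\omega/2))^{1/2}$. The function $h$ is even, $2\pi$-periodic and increasing on $[0,\pi]$. Lemma 2(i) and the identity $P(1)=\frac12\binom{2N}N$ give
$$
h(\omega)\le2^{-1/2}\max\{|\sin(\omega/2)|,2^{-1/2}\}^N,\qquad h(\omega)\le(4\pi N)^{-1/4}\le\tfrac14 . \tag{5}
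$$
Thus $h(\omega)\le\varrho$ for $|\omega|\le2\pi/3$. On $[2\pi/3,\pi]$, we have $\sin(\omega/2)\max\{\sin\omega,2^{-1/2}\}\le3/4$, so $h(\omega)h(2\omega)\le\varrho^2$. Group the factors of a product from the left into singles and pairs accordingly. At most the last factor is left over, and hence
$$
h(\omega)h(2\omega)\cdots h(2^{n-1}\omega)\le\varrho^{n-1}/4,\qquad n\ge1 .
$$

Let $2^{J-1}\pi\le\xi\le2^J\pi$ with $J\ge2$. Keep the first $J$ factors of $\widehat\phi$, and apply (5) to those with $j=1$ and $j=J$:
$$
|\widehat\phi(\xi)|\le\frac{|\sin(\xi/2)|^N}{\sin^N(2^{-J-1}\xi)}\prod_{j=1}^Jh(2^{-j}\xi)\le\tfrac12b(\xi/2)^N\prod_{j=2}^{J-1}h(2^{-j}\xi).
$$
This proves (3). For $k=3$, we use $\xi/4\in[3\pi/2,2\pi]$, where $h\le2^{-(N+1)/2}$.

Put $\nu_k=\{k^4+(k+1)^4\}^{1/2}$. For $J\ge4$, the sum of $\nu_k$ over $2^{J-2}\le k<2^{J-1}$ is at most $174\sqrt2\cdot8^{J-4}$. Therefore
$$
\sum_k\lambda_k\le1.3,\qquad\sum_k\nu_k\lambda_k\le\sqrt{17}+\frac{\sqrt{97}}4+0.01+\frac{174\sqrt2\,\varrho}{4(1-8\varrho)}\le9.6 .
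$$
By symmetry,
$$
\mathcal T=\frac1\pi\int_{2\pi}^\infty|\widehat\phi(\xi)|\sum_{1\le l\le\xi/\pi}l^2|\widehat\phi(\xi-2\pi l)|\,d\xi .
$$
Suppose that $2\pi k<\xi<2\pi(k+1)$. The terms $l=k,k+1$ contribute at most $\nu_k$ to the inner sum, by Cauchy–Schwarz and $S_0=1$. By (3), the others contribute at most $4(k+1)^2\cdot1.3\cdot0.77^{21}\le0.03\nu_k$. It follows that
$$
\mathcal T\le\frac{1.03\cdot9.6}\pi\,0.77^{N-21}\int_0^\pi b(\omega)^{21}d\omega .
$$
Finally, a beta integral gives
$$
\begin{aligned}
\int_0^\pi b^{21}&\le\int_0^\pi\Big(\sin\omega\sin\frac\omega2\Big)^{21}d\omega+2^{-21/2}\int_0^{\pi/2}\sin^{21}\omega\,d\omega\\
&\le\frac{2^{32}\,10!}{43\cdot45\cdots63}+2^{-21/2}\sqrt{\frac\pi{42}}<0.00183+0.00019 .
\end{aligned}
$$
This proves (4). $\square$

Since $\varrho<2^{-4.8}$, the bound (3) gives $\widehat\phi(\xi)=O(|\xi|^{-4.8})$, so $\phi\in C^2$. Since $\varrho\to0$, it also gives any fixed order of smoothness for large $N$.

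Write the zeros of $Q$ as $e^{-i\omega_k}$, $1\le k\le N-1$, and define
$$
s_{jk}=\cot\frac{2^{-j}\pi-\omega_k}2,\qquad s_k=s_{1k}.
$$
Let $|v|<\pi$ and $y=\tan(v/2)$. Factoring $H$ over its zeros gives
$$
\frac{H(2^{-j}\pi-v)}{H(2^{-j}\pi)}=\Big(e^{iv/2}\cos\frac v2\Big)^{2N-1}\big(1+y\tan(2^{-j-1}\pi)\big)^N\prod_k(1-s_{jk}y). \tag{6}
$$
For $j=1$, taking squared moduli yields
$$
2M\Big(\frac{2y}{1+y^2}\Big)=\frac{(1+y)^{2N}}{(1+y^2)^{2N-1}}\prod_k|1-s_ky|^2. \tag{7}
$$

**Lemma 4.** *We have $\pi/4<|\arg s_k|<\pi/2$ for all $k$, and $|s_{jk}|^2<14$ for $j\ge2$. Moreover,*
$$
\sum_k\operatorname{Re}s_k=N-2\kappa,\qquad-\sum_k\operatorname{Re}s_k^3=32\kappa^3-8\kappa N+2\kappa-N\le1.24N^{3/2}. \tag{8}
$$

**Proof.** The number $x=\cos\omega_k$ is a zero of $P((1-x)/2)$, hence of $M$. Each coefficient of $P$ is at most half the next one. The Eneström–Kakeya theorem therefore gives $|1-x|\le1$. Since $M(0)\ne0$, we obtain $\operatorname{Re}x>0$.

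Suppose that $z=1-x^2$ satisfies $|z|\le1$. Then
$$
1-M(x)=\frac\kappa2\int_0^zt^{N-1}(1-t)^{-1/2}dt .
$$
The right side is a power series in $z$ whose nonnegative coefficients sum to $1/2$. This contradicts $M(x)=0$. Hence $|\sin\omega_k|>1$.

Now $\cos\omega_k=2/(s_k+s_k^{-1})$ and $\sin\omega_k=(s_k^2-1)/(s_k^2+1)$. The two inequalities just proved say that $\operatorname{Re}s_k>0$ and $\operatorname{Re}s_k^2<0$. This is the first claim.

Write $\omega_k=p+iq$, and let $\omega_0=2^{-j}\pi\le\pi/4$. The inequality $|\sin\omega_k|>1$ reads $\cosh^2q>2\cos^2p+\sin^2p$. By Cauchy–Schwarz,
$$
\cos^2(p-\omega_0)\le(2\cos^2p+\sin^2p)\big(\tfrac12\cos^2\omega_0+\sin^2\omega_0\big)\le\tfrac34\cosh^2q .
$$
Therefore
$$
|s_{jk}|^2=\frac{\cosh q+\cos(p-\omega_0)}{\cosh q-\cos(p-\omega_0)}\le(2+\sqrt3)^2<14 .
$$

The left side of (7) equals $1+4\kappa y-\{4\kappa+\frac{16}3\kappa(N-1)\}y^3+O(y^5)$. Take logarithms and compare the coefficients of $y$ and $y^3$ to obtain the identities in (8). The bound follows from $2\kappa\le N$, $\kappa^2\le N/\pi$ and $8\pi^{-1/2}(4/\pi-1)<1.24$. $\square$

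Every term $-\operatorname{Re}s_k^3$ is positive. The identity (8) can therefore bound the phase without any cancellation between zeros, and the next estimate holds for every spectral factor.

**Lemma 5.** *Let $u=4\arctan y$, $0\le y\le1/3$. The continuous argument of $F(u)/F(0)$ that vanishes at $0$ equals $-\Lambda y^2+\Psi(y)$, where $\Psi(0)=0$ and*
$$
|\Psi'(y)|\le2N^{3/2}y^2+56Ny^3,\qquad\Big|\Lambda-\sum_k\operatorname{Im}s_k^2\Big|\le5N,\qquad|\Lambda|\le N^2 .
$$

**Proof.** Put $\delta_j=2^{1-j}$ and $\tau_j(y)=\tan^2(\delta_j\arctan y)$. By (6), the argument equals $\sum_{j\ge1}\sum_k\arg(1-s_{jk}^2\tau_j)$. Set
$$
\Lambda=\sum_{j,k}\delta_j^2\operatorname{Im}s_{jk}^2,\qquad\Psi_{jk}=\arg(1-s_{jk}^2\tau_j)+\delta_j^2y^2\operatorname{Im}s_{jk}^2,\qquad\Psi=\sum_{j,k}\Psi_{jk}.
$$

*The level $j=1$.* Write $s=s_k=|s|e^{i\chi}$, $q=-\cos2\chi\in(0,1)$ and $t=|s|y$. Then
$$
|\operatorname{Im}s^2|=|s|^2\sqrt{2(1+q)}\,\cos\chi,\qquad-\operatorname{Re}s^3=|s|^3(1+2q)\cos\chi . \tag{9}
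$$
Since $\tau_1=y^2$, differentiation gives
$$
\Psi_{1k}'=2y\,(\operatorname{Im}s^2)\frac X{1+X},\qquad X=|1-s^2y^2|^2-1=2qt^2+t^4 .
$$
We have $X/(1+X)\le\min\{X^{1/2}/2,\ 0.57X^{1/4}\}$. Use the first bound for $t\le1$ and the second for $t\ge1$ to get $X/(1+X)\le0.57\,t\sqrt{1+2q}$. By (9),
$$
|\Psi_{1k}'|\le2\sqrt2\cdot0.57\,y^2(-\operatorname{Re}s_k^3).
$$
By (8), these terms sum to at most $2N^{3/2}y^2$.

*The levels $j\ge2$.* The function $g(y)=\tan(\delta_j\arctan y)$ satisfies $\delta_jy(1-y^2/3)\le g\le\delta_jy$ and $\delta_j(1-y^2)\le g'\le\delta_j$. Hence
$$
\tau_j\le\delta_j^2y^2\le\tfrac1{36},\qquad0\le2\delta_j^2y-\tau_j'\le\tfrac83\delta_j^2y^3 .
$$
With $\mu=s_{jk}^2$, we have
$$
\Psi_{jk}'=-\tau_j'\operatorname{Im}\frac{\mu^2\tau_j}{1-\mu\tau_j}+(2\delta_j^2y-\tau_j')\operatorname{Im}\mu .
$$
Since $|\mu|<14$, its modulus is at most $(\frac{18}{11}\cdot392\,\delta_j^4+\frac{112}3\delta_j^2)y^3$. Now $\sum_{j\ge2}\delta_j^4=1/15$ and $\sum_{j\ge2}\delta_j^2=1/3$. These levels therefore contribute at most $56Ny^3$ to $|\Psi'|$ and at most $14N/3$ to $|\Lambda|$.

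Finally, (9) gives $|\operatorname{Im}s^2|^2\le2(\operatorname{Re}s)(-\operatorname{Re}s^3)$. Cauchy–Schwarz and (8) yield $|\Lambda|\le1.6N^{5/4}+5N\le N^2$. $\square$

**Lemma 6.** *Let $w$ be nonincreasing on $[0,\infty)$, with $0\le w(\eta)\le e^{-2\eta^2}$. Let $\psi$ be real and $C^1$ on the support of $w$, with $\psi(0)=0$ and $|\psi'(\eta)|\le2\eta^2+\frac83\eta^3$. For $a\ge0$, put $L=a^{-1/2}\in(0,\infty]$. Then*
$$
\Big|\int_0^\infty we^{ia\eta^2}d\eta\Big|\ge\frac23\int_0^Lw\,d\eta,\qquad\Big|\int_0^\infty w\,(e^{i\psi}-1)e^{ia\eta^2}d\eta\Big|\le\min\{0.162,\ 0.92L^2\}.
$$

**Proof.** Put $C(T)=\int_0^T\cos(t^2-\pi/4)\,dt$. On $[0,1]$, we have $C(T)\ge T/\sqrt2$. Every positive local minimum point of $C$ satisfies $T^2\ge7\pi/4$. Integrating along $t^2=T^2+is$, $s\ge0$, shows that $|\int_T^\infty e^{it^2}dt|\le1/(2T)$. At those minima, therefore,
$$
C(T)\ge\frac{\sqrt\pi}2-\frac1{\sqrt{7\pi}}>\frac23 .
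$$
Thus $C(T)\ge\frac23\min(T,1)$ for all $T\ge0$.

Choose a random variable $R\ge0$ with $\mathbb P(R>\eta)=w(\eta)$ almost everywhere. For $a>0$,
$$
\int_0^\infty we^{ia\eta^2}d\eta=L\,\mathbb E\int_0^{R/L}e^{it^2}dt. \tag{10}
$$
Its modulus is at least $L\,\mathbb EC(R/L)\ge\frac23\mathbb E\min(R,L)$. This proves the first claim, which is trivial for $a=0$.

Since $|\psi|\le\frac23(\eta^3+\eta^4)$, the second integral has modulus at most $\frac1{12}+\frac18\sqrt{\pi/8}<0.162$. Next, $g=(e^{i\psi}-1)/\eta$ satisfies $|g|\le\frac23(\eta^2+\eta^3)$ and $|g'|\le\frac83\eta+\frac{10}3\eta^2$. For $a>0$, integration by parts gives
$$
\Big|\int_0^Rg(\eta)\,\eta e^{ia\eta^2}d\eta\Big|\le\frac1{2a}\Big(|g(R)|+\int_0^R|g'|\Big)\le\frac1{2a}\int_0^R\Big(4\eta+\frac{16}3\eta^2\Big)d\eta .
$$
The expectation of the right side is at most $(1+\frac43\sqrt{\pi/8})/(2a)<0.92/a$. $\square$

### 6.2. Proof of Theorem 1

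Let $u_0=4\arctan(1/3)$. In (2), substitute $u=4\arctan y$ and $y=\eta/\sqrt N$. Define
$$
w(\eta)=\frac{|F(u)/F(0)|}{1+y^2}\,\mathbf 1_{\{y\le1/3\}},\qquad a=|\Lambda|/N\le N .
$$
By Lemma 5, after complex conjugation if necessary,
$$
\Big|\frac1{2\pi}\int_{-u_0}^{u_0}F(u)\,du\Big|=\frac{4|F(0)|}{\pi\sqrt N}\,|I|,\qquad I=\int_0^\infty w\,e^{i(a\eta^2+\psi)}d\eta, \tag{11}
$$
where $\psi(\eta)=\pm\Psi(\eta/\sqrt N)$. Since $56/N\le8/3$, the function $\psi$ satisfies the hypothesis of Lemma 6.

By Lemma 2, $w$ is nonincreasing and $w\le\{(1-y^2)/(1+y^2)\}^N\le e^{-2\eta^2}$. For $0\le\eta\le0.42$, the same lemma gives
$$
w(\eta)\ge\frac{1-\varepsilon_N}{1+\eta^2/N}\sqrt{1-16\eta^2/\pi}\ge0.989\sqrt{1-16\eta^2/\pi}. \tag{12}
$$
Since $0.92\cdot0.42^2>0.162$, Lemma 6 yields $|I|\ge\Delta(\min\{L,0.42\})$, where
$$
\Delta(z)=0.659\int_0^z\sqrt{1-16\eta^2/\pi}\,d\eta-0.92z^2 .
$$
The function $\Delta$ is concave and vanishes at $0$. The integral exceeds $0.119$ at $z=1/8$ and $0.34$ at $z=0.42$. Hence $\Delta>0.06$ at both points. As $L\ge N^{-1/2}$, we obtain
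$$
|I|\ge0.06\min\{1,8L\}\ge0.06\sqrt{21/N}. \tag{13}
$$
Because $|F(0)|\ge0.499$, the left side of (11) is at least $0.174/N$.

Next, $\cos(u_0/2)=0.8$ and $\sin(u_0/2)=0.6$. Lemma 2 gives
$$
\frac1{2\pi}\int_{u_0\le|u|\le\pi}|F(u)|\,du\le\frac1\pi\int_{u_0/2}^{\pi/2}\cos^Nv\,dv\le\frac{0.8^{N+1}}{0.6\,\pi(N+1)}\le\frac{0.004}N. \tag{14}
$$
Finally, $0.77^{N-21}\le21/N$, so (4) gives $\mathcal T\le0.135/N$. Altogether,
$$
|c_1|-\sum_{l\ge2}l^2|c_l|\ge\frac{0.174-0.004-0.135}N>0 .
$$
Lemma 1 completes the proof. $\square$

### 6.3. Proof of Theorem 2

*The quadratic phase.* We first show that
$$
\sum_k|\operatorname{Im}s_k^2|=\frac2\pi N\log N+O(N). \tag{15}
$$
For nonreal $s$, we have $\int_0^\infty(1-s^2y^2)^{-1}dy=i\pi\operatorname{sgn}(\operatorname{Im}s)/(2s)$. Since $\operatorname{Re}s_k>0$, it follows that
$$
\frac\pi2\sum_k|\operatorname{Im}s_k^2|=\int_0^\infty\Xi(y)\,dy,\qquad\Xi(y)=\sum_k\operatorname{Re}\frac{-s_k^3}{1-s_k^2y^2}.
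$$
In the notation of (9), each summand equals
$$
|s|^3\cos\chi\,\frac{1+2q+t^2}{1+2qt^2+t^4}.
$$
It is nonnegative and at most $\min\{-2\operatorname{Re}s^3,\ 3y^{-2}\operatorname{Re}s\}$. By (8), the ranges $y\le N^{-1/2}$ and $y\ge1/2$ contribute $O(N)$.

For $N^{-1/2}\le y\le1/2$, put $x=2y/(1+y^2)$. Add the logarithmic derivatives of (7) at $y$ and $-y$, and use (8):
$$
4y^2\Xi(y)=\frac{dx}{dy}\Big\{\frac{M'(x)}{M(x)}+\frac{M'(x)}{M(-x)}\Big\}-8\kappa-\frac{4Ny^2}{1-y^2}.
$$
Here $M'(x)/M(x)\le2\kappa$. Integration by parts gives
$$
M(-x)\le\frac{\kappa(1-x^2)^N}{2Nx}\le\Big(1+\frac1{2Nx^2}\Big)M(-x),
$$
so $M'(x)/M(-x)=2Nx/(1-x^2)+O(\sqrt N)$. Therefore $\Xi(y)=2N/y+O(N+\sqrt N/y^2)$. Integration proves (15).

By Lemma 5, $a\le(2/\pi)\log N+O(1)$. For an extremal-phase filter, all $\omega_k$ lie on one side of the real axis. All $\operatorname{Im}s_k^2$ then have the same sign, and $a=(2/\pi)\log N+O(1)$.

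*Part (ii).* Equations (4), (11) and (14) give
$$
A=\frac{4+o(1)}{\pi\sqrt N}\,|I|+O(0.8^N).
$$
The upper bound follows from $|I|\le\sqrt{\pi/8}$.

Consider any sequence of filters with $N\to\infty$. Along a subsequence on which $a$ is bounded, (13) bounds $A$ below by a positive multiple of $N^{-1/2}$.

Along a subsequence on which $a\to\infty$, the first inequality in (12) shows that $R/L\to\infty$ in probability. Equation (10), bounded convergence and Lemma 6 give $|I|\sim\frac12\sqrt{\pi/a}$. Thus $A\sim2/\sqrt{\pi Na}$. The estimates for $a$ now give both the lower bound and the extremal-phase equivalent.

*Parts (i) and (iii).* By (3), for large $N$ the terms with $|\xi+2\pi j|\ge2\pi$ contribute $O(0.77^N)$ to both $S_\beta$ and $S_0=1$. Hence $S_\beta$ is uniformly bounded, and
$$
S_\beta(\pi+u)=\pi^{2\beta}+O(|u|)+O(0.77^N),\qquad|u|\le\pi .
$$
Combining this with (1), (4) and $|F(u)|\le\frac12\cos^N(u/2)$ gives
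$$
c_1^{(\beta)}=\pi^{2\beta}c_1+O(1/N),\qquad\sum_{l\ge2}l^2|c_l^{(\beta)}|=O(0.77^N).
$$
This proves the expansion in (i). By (ii), $1/N=o(|c_1|)$, so Lemma 1 proves (iii).

Finally, Lemma 2(i) shows that $|\widehat\phi(\xi)|$ tends to $1$ for $|\xi|<\pi$ and to $0$ for $\pi<|\xi|<2\pi$. With (3), this gives
$$
c_0^{(\beta)}=\frac1{2\pi}\int\xi^{2\beta}|\widehat\phi(\xi)|^2d\xi\longrightarrow\frac{\pi^{2\beta}}{2\beta+1}.\qquad\square
$$

### 6.4. Proof of Theorem 3

We construct a contractible loop of scaling functions along which the maximum of the profile travels once around $\mathbb R/\mathbb Z$.

*Step 1: A loop of phases.* Let $H$ be a Daubechies filter of large order $N$, with scaling function $\phi$. Let $\Theta$ be a continuous, real, even function supported in $[-\pi/4,\pi/4]$. Define an odd $2\pi$-periodic function by $\theta(\omega)=\frac12\Theta(2\omega-\pi)$ on $[0,\pi]$.

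Replacing $H(\omega)$ by $e^{i\theta(2\omega)}H(\omega)$ multiplies $\widehat\phi(\xi)$ by $\exp\{i\sum_{j\ge0}\theta(2^{-j}\xi)\}$. This preserves $|\widehat\phi|$. For $|\xi-\pi|\le\pi/4$, only the term $j=1$ can be nonzero. Thus $F(u)$ is multiplied by $e^{i\Theta(u)}$ on $[-\pi/4,\pi/4]$. Let $V^\Theta$ be the function whose Fourier coefficients are given by (1), with $\beta=0$, for the modified $\widehat\phi$.

For $0<\delta<\pi/8$, put $\Theta_s(u)=2\pi\min\{1,(s-|u|)_+/\delta\}$. Our loop first follows $\Theta_s$ from $s=0$ to $s=\pi/4$. It then follows $\tau\Theta_{\pi/4}$ from $\tau=1$ to $\tau=0$. Set $\tau=1$ throughout the first leg.

On $[-\pi/8,\pi/8]$, we have $e^{i\Theta}=e^{2\pi i\tau}$ except on a set of length at most $2\delta$. By Lemmas 2 and 3, the mass of $|F|$ outside this interval and the higher harmonics are exponentially small in $N$. By Theorem 2(ii), we can therefore fix $N$ and then $\delta$ so that, along the entire loop,
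$$
\sup_t\big|V^\Theta(t)-1-A\cos2\pi(t-t_1+\tau)\big|<A/8. \tag{16}
$$
Let $\mathcal K$ consist of the functions $\sigma\Theta$, where $0\le\sigma\le1$ and $\Theta$ lies on the loop. This set is compact in the supremum norm, and the loop contracts within it.

*Step 2: Compact support.* Put $\zeta(\omega)=\sin^{2N}(\omega/2)$. For $\Theta\in\mathcal K$ and small $\epsilon>0$, the function
$$
f=\{e^{i\theta}(1-\epsilon^2\zeta)-1\}/\zeta
$$
is continuous and has real Fourier coefficients. Choose one Fejér order, valid for all of $\mathcal K$, such that the Fejér mean $f_*$ satisfies $\|f_*-f\|_\infty\le\epsilon^2/2$.

Set $U_0=1+\zeta f_*$. Then $(1-|U_0|^2)/\zeta$ is an even trigonometric polynomial with values in $[\epsilon^2/2,3\epsilon^2]$. Its normalized outer Fejér–Riesz factor $p$ has real coefficients and depends continuously on $\Theta$. Put
$$
U_1(\omega)=\Big(\frac{1-e^{-i\omega}}2\Big)^Np(e^{-i\omega}),\qquad\widetilde H(\omega)=U_0(2\omega)H(\omega)+U_1(2\omega)e^{-i\omega}\overline{H(\omega+\pi)} .
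$$
Since $|U_0|^2+|U_1|^2=1$, we have $|\widetilde H(\omega)|^2+|\widetilde H(\omega+\pi)|^2=1$. Also $\widetilde H(0)=1$. Using $|H(\omega)|\ge|\cos(\omega/2)|^N$, we obtain
$$
|\widetilde H(\omega)-e^{i\theta(2\omega)}H(\omega)|\le4\epsilon|\sin\omega|^N\le\epsilon'|\sin(\omega/2)|\,|H(\omega)|,\qquad\epsilon'=2^{N+2}\epsilon. \tag{17}
$$
For small $\epsilon$, the trigonometric polynomial $\widetilde H$ has no zero in $[-\pi/2,\pi/2]$. These properties imply that it generates a real, compactly supported, orthonormal scaling function $\widetilde\phi$ ([16], Section 6.3).

By (17), the Fourier transform of $\widetilde\phi$ is the transform from Step 1 multiplied by a factor whose distance from $1$ is at most
$$
\exp\{\epsilon'(2+\log_2(1+|\xi|))\}-1 .
$$
For small $\epsilon$, it is therefore $O((1+|\xi|)^{-4})$, uniformly on $\mathcal K$. In particular, $\widetilde\phi\in C^2$.

Dominated convergence in (1), summed over $l$, has two consequences. The profile $\widetilde V_0$ of $\widetilde\phi$ depends continuously on $\Theta$ in the supremum norm. It also converges uniformly to $V^\Theta$ as $\epsilon\to0$, uniformly on $\mathcal K$. Fix $\epsilon$ so that the difference is less than $A/8$.

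*Step 3: The winding number.* Suppose that $\widetilde V_0$ had a unique maximizer in $\mathbb R/\mathbb Z$ for every $\Theta\in\mathcal K$. This maximizer would depend continuously on $\Theta$, so its winding number along the contractible loop would be zero.

By (16), however, it lies within $1/6$ of $t_1-\tau$ throughout the loop. Its winding number is therefore $\pm1$, a contradiction. $\square$

### 6.5. Proof of Theorem 4

Suppose that $V_\beta$ is constant on a nonempty open set. This set contains an open ball $U$ centered at a point $t_*=j/(2^p-1)$, with $j\in\mathbb Z^d$ and $p\ge1$. The contraction $\tau(t)=2^{-p}(t+j)$ fixes $t_*$ and maps $U$ into itself.

Let $\Phi(t)\in\mathbb R^q$ list the translates $\phi(t-k)$ that do not vanish identically on $U$. The refinement equation, iterated $p$ times, gives a matrix $B$ with $\Phi(\tau(t))=B\Phi(t)$ on $U$.

On $U$, we also have $V_\beta=\Phi^\top\Gamma\Phi$, where $\Gamma$ is the Gram matrix of the corresponding translates of $\partial^\beta\phi$. Distinct translates of a nonzero compactly supported function are linearly independent. Hence $\Gamma$ is positive definite.

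The matrix $B$ is invertible on the range $\mathcal E$ of $B^q$. Fix $t\in U$, and let $v=B^q\Phi(t)\in\mathcal E$. The two-sided sequence
$$
n\longmapsto(B^nv)^\top\Gamma(B^nv)-V_\beta(t_*),\qquad n\in\mathbb Z,
$$
is a finite sum of terms $p_i(n)z_i^n$, with $p_i$ polynomial and $z_i\ne0$. It vanishes for $n\ge0$, so it vanishes for all $n$. Thus $(B^nv)_{n\in\mathbb Z}$ is bounded.

Since $B\Phi(t_*)=\Phi(t_*)$, the vector $e=v-\Phi(t_*)$ also has a bounded two-sided orbit. By continuity of $\Phi$, it belongs to
$$
\mathcal S=\{z\in\mathcal E:B^nz\to0\text{ as }n\to+\infty\}.
$$
This subspace is invariant under $B$ and $B^{-1}$. Hence $\|e\|\le\|B^n|_{\mathcal S}\|\,\|B^{-n}e\|\to0$, and $e=0$.

We have shown that every translate of $\phi$ is constant on the open set $\tau^q(U)$. But the projection kernel of a $1$-regular multiresolution analysis reproduces polynomials of degree one ([17], Chapter 2). Each coordinate function is therefore locally a linear combination of these translates, a contradiction. $\square$

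### 6.6. Proofs of the Corollaries

**Proof of Corollary 1.** Condition (B) holds by Theorems 1 and 2, and by [8] for $6\le N\le20$. The process $X=G/\sqrt{V_\beta(t_0)}$ has $C^1$ paths and finite-range dependence. Its law is invariant under integer shifts.

Near $t_0$, its standard deviation is $1-\alpha_1(t-t_0)^2(1+o(1))$, and its correlation is $1-\alpha_2(s-t)^2(1+o(1))$, where
$$
\alpha_1=\frac{|V_\beta''(t_0)|}{4V_\beta(t_0)},\qquad\alpha_2=\frac{\mathbb E[G'(t_0)^2]}{2V_\beta(t_0)} .
$$
Reproduction of linear functions shows that the numbers $\phi'(t_0-k)$ are not all zero. Positive definiteness of the Gram matrix in Section 6.5 then gives $\alpha_2>0$.

For a Gaussian process with these expansions and a unique interior point of maximal variance, the probability that its maximum exceeds $u$ is asymptotic to $\sqrt{1+\alpha_2/\alpha_1}\,\mathbb P(\mathcal N>u)$ ([18], Theorem D.3). We apply this on the intervals $J_k=[t_0+k-\frac12,t_0+k+\frac12]$, with $\alpha_2/\alpha_1=\upsilon$.

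For $k\ne0$, the identity $X(t_0)=\pm X(t_0+k)$ cannot hold almost surely, since iterating it would contradict finite-range dependence. Thus $X(s)\pm X(t)$ has maximal variance less than $4$ on $J_0\times J_k$. The same holds for $X(s)-X(t)$ on $J_0\times J_0$.

Put $Y_k=\max_{J_k}|X|$. The Borell–TIS inequality now gives, as $u\to\infty$ and for $k\ne0$,
$$
\mathbb P(Y_0>u)\sim2\sqrt{1+\upsilon}\,\mathbb P(\mathcal N>u),\qquad\mathbb P(Y_0>u,\,Y_k>u)=o\big(\mathbb P(Y_0>u)\big).
$$
For $u=b_T+z/a_T$, we have $T\,\mathbb P(Y_0>u)\to e^{-z}$. By Watson's theorem [19], the maximum of a stationary, finitely dependent sequence with negligible joint exceedances has the same limit as in the independent case. The incomplete intervals at the two ends of $[0,T]$ are negligible. $\square$

**Proof of Corollary 2.** By (A) and compactness of the torus, $Z_n(x)$ converges in law exactly when $V_\beta(2^mx)$ converges. For almost every $x$, the orbit $(2^mx)_{m\ge0}$ is equidistributed modulo $\mathbb Z^d$. Convergence would then force $V_\beta$ to be constant, contrary to Theorem 4.

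In the settings of Theorems 1 and 2(iii), each level set of $V_\beta$ has at most two points modulo one. If $V_\beta(2^mx)$ converges, the limit set of the orbit therefore has at most two points. Doubling maps this set onto itself, so it is contained in $\{0,1/3,2/3\}$. Hence the distance from $3\cdot2^mx$ to $\mathbb Z$ tends to zero. This distance doubles at each step while it is below $1/4$, so it must eventually vanish. $\square$
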